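# On the gain from bivariate prediction functions in kernel-based pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract** It is determined, up to constant factors, how much better a prediction function with two arguments can rank than a difference of two scores. Suppose that the best bivariate prediction function has a small weighted Kendall correlation $t$. The best score is then guaranteed a correlation of order $t^2\log(1/t)$ if the output takes four or five values, and of order $t^2$ if it takes six or more. Both orders are sharp: they occur for every distribution with non-degenerate conditional probabilities when the weight concentrates on close pairs. If all pairs have equal weight, the sharp guarantee is of order $t/\sqrt K$ for $K$ output values, and of order $t^{4/3}$ for real outputs with bounded mean square contingency.

## 1 Introduction

Clémençon et al. (2008) formulated ranking as the task of predicting which of two independent observations has the larger output. Christmann and Zhou (2016) studied kernel methods for such tasks which learn a score $s$ and compare $x$ with $x'$ through $s(x)-s(x')$. Gensler and Christmann (2020) replaced this difference by an arbitrary function $f(x,x')$ and studied the robustness of the resulting method. The present paper asks *how much ranking accuracy the second argument can add*.

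As an example, consider applicants who will later be graded on a scale with $K$ levels. The relation "is more likely to get the better grade" can have cycles, by the paradox of Steinhaus and Trybuła (1959). A bivariate prediction function can follow these cycles, whereas a score cannot. One may also care mainly about close decisions, which is expressed by a weight $w(x,x')$ in the loss function.

Let $\tau_2$ and $\tau_1$ be the largest weighted Kendall correlations attainable by bivariate functions and by scores. Our main result is that, as $t\to0$,

$$
\inf\{\tau_1:\tau_2\ge t\}\asymp
\begin{cases}
t^2\log(1/t), & K\in\{4,5\},\\
t^2, & 6\le K\le\infty .
\end{cases}
$$

This holds for the sign loss and for its smoothed version in Gensler and Christmann (2020, Ex. 2.2), for every value of the smoothing parameter. We also determine the sharp orders for $w\equiv1$, when $K$ or the mean square contingency is bounded.

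Earlier statistical work mainly gives conditions under which an optimal score exists, see Clémençon et al. (2013) and Clémençon and Achab (2017). Uematsu and Lee (2015) showed that a score is always optimal for three levels, and for more levels under a condition on the misranking costs. Ailon and Mohri (2008) convert any pairwise rule into a ranking with at most twice its loss. Such a bound gives no information once the Bayes risk exceeds half the risk of coin tossing.

The inequality $\tau_1\ge\tau_2^2$ is a version of the bound of Cover and Hart (1967). For random rankings with an arbitrary joint distribution, its sharpness follows from Alon (2002) and Fernandez de la Vega (1983), using random tournaments of growing size. In our setting the outputs are independent and take a fixed number of values. To our knowledge, neither the sharpness for six values nor the improvement for four and five values was known.

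Several of our tools are borrowed. Skew-symmetric bilinear preferences go back to Fishburn (1982). The comparison of orderings with cuts and their dyadic decomposition are taken from Fernandez de la Vega (1983) and Charikar et al. (2007). The idea of concentrating on pairs near the zero set of a low-dimensional bilinear form comes from work on sign rank and discrepancy, see Hatami et al. (2020).

Section 2 fixes the setting and collects elementary facts. Section 3 states the main results, which are discussed in Section 4. Cited tools are in Appendix A.1 and all proofs are in Appendix A.2.

## 2 Mathematical prerequisites

Let $\mathcal Y\subset\mathbb R$ be closed with $K\ge2$ elements, where $K=\infty$ is allowed. Throughout, either

$$
\psi(r)=\operatorname{sign}(r)\qquad\text{or}\qquad\psi(r)=\tanh(r/\sigma)\ \text{ for a fixed }\sigma>0,
$$

with $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

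**Definition 2.1.** A **ranking problem** consists of a Polish space $\mathcal X$, a Borel probability measure $\mathrm P$ on $\mathcal X\times\mathcal Y$, and a symmetric measurable **weight** $w:\mathcal X^2\to[0,1]$ with $\bar w:=\mathbb E\,w(X,X')>0$. Here $(X,Y)$ and $(X',Y')$ are independent with distribution $\mathrm P$. We write $\mathbb E_w[\,\cdot\,]:=\mathbb E[w(X,X')\,\cdot\,]/\bar w$ and call

$$
a(x,x'):=\mathbb E[\psi(Y-Y')\mid X=x,\,X'=x']
$$

the **margin** of the pair $(x,x')$.

**Definition 2.2.** The **Kendall correlation** of a measurable $f:\mathcal X^2\to\mathbb R$ is

$$
\tau(f):=\mathbb E_w[\psi(Y-Y')\operatorname{sign}f(X,X')]=\mathbb E_w[a\operatorname{sign}f].
$$

A **score** is a measurable $s:\mathcal X\to\mathbb R$. With $f_s(x,x'):=s(x)-s(x')$, we set

$$
\tau_1:=\sup_s\tau(f_s),\qquad \tau_2:=\sup_f\tau(f)=\mathbb E_w|a| .
$$

For $\psi=\operatorname{sign}$, the number $\tau(f)/2$ is the amount by which the weighted misranking risk of $f$ falls below that of coin tossing.

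No method based on differences of scores can exceed $\tau_1$. In contrast, the regularized pairwise learning (RPL) estimator attains $\tau_2$ in the limit. To state this, let

$$
L(x,y,x',y',t):=w(x,x')\log_2\bigl(1+e^{-\psi(y-y')t}\bigr).
$$

This is the logistic loss of Gensler and Christmann (2020, Ex. 2.2), weighted and with the sign of $t$ reversed. Let $\mathcal R_{L,\mathrm P}$ be its risk and let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X^2$. Denote by $f_{L,\mathrm P,\lambda}$ the minimizer of $\mathcal R_{L,\mathrm P}(f)+\lambda\|f\|_{\mathcal H}^2$. The next statement combines risk consistency with a standard calibration argument, see Bartlett et al. (2006).

**Proposition 2.3.** *Let $k$ be bounded and measurable, and let $\mathcal H$ be separable and dense in $L_1(\mathrm P_X^2)$. Let $\mathrm D_n$ be the empirical measure of $n$ independent observations. If $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, then $\tau(f_{L,\mathrm D_n,\lambda_n})\to\tau_2$ in probability.*

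If $\mathcal Y=\{y_1<\dots<y_K\}$ is finite, let $p(x)$ be the vector of conditional probabilities of $Y$ given $X=x$. It lies in the probability simplex $\Delta$ of the hyperplane $E:=\{p\in\mathbb R^K:\sum_jp_j=1\}$, and

$$
a(x,x')=\omega(p(x),p(x')),\qquad \omega(p,p'):=\sum_{i,j}\psi(y_i-y_j)\,p_ip'_j .
$$

For $v,v'\in\mathbb R^{2m}$ we write $[v,v']:=\sum_{i=1}^m(v_iv'_{m+i}-v_{m+i}v'_i)$.

**Lemma 2.4** (Normal form). *Let $K<\infty$ and $m:=\lfloor K/2\rfloor-1$. There are linear maps $\alpha,\beta:\mathbb R^K\to\mathbb R$ and $v:\mathbb R^K\to\mathbb R^{2m}$ with*

$$
\omega(p,p')=\alpha(p)\beta(p')-\beta(p)\alpha(p')+[v(p),v(p')] \tag{2.1}
$$

*and the following properties.*

*(i) $\beta>0$ on $\Delta$, and $\alpha$ and $v$ vanish at the barycentre of $\Delta$.*

*(ii) The map $(\alpha,\beta,v)$ is a bijection from $E$ onto $\mathbb R^{2m+2}$ if $K$ is odd, and onto $\{\beta=1\}$ if $K$ is even.*

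The following lemma records the known bounds in our notation. Part (i) follows Cover and Hart (1967), and part (ii) is due to Uematsu and Lee (2015).

**Lemma 2.5.** *For every ranking problem we have:*

*(i) $\tau_1\ge\mathbb E_w[a^2]\ge\tau_2^2$.*

*(ii) $\tau_1=\tau_2$ if $K\le3$.*

## 3 Main Results

Our first result improves the quadratic bound for four and five output values. It needs no assumption on the distribution or the weight.

**Theorem 3.1** (Logarithmic gain). *Let $K\in\{4,5\}$. There is a constant $c>0$, depending only on $\mathcal Y$ and $\psi$, such that every ranking problem with $\tau_2>0$ satisfies*

$$
\tau_1\ge c\,\tau_2^2\log(e^2/\tau_2).
$$

The proof constructs an explicit random score which depends only on $p(x)$. For the converse we use a non-degeneracy condition.

**Assumption 3.2.** Let $4\le K<\infty$. The vector $p(X)$ has a bounded Lebesgue density on $\Delta$ which is bounded away from zero on some non-empty open subset of $\Delta$.

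This holds, for example, if $X$ is uniform on $\mathcal X=\Delta$ and $p(x)=x$. It also holds in multinomial logistic models whose $K-1$ log-odds have a non-degenerate Gaussian distribution. It excludes single-index models.

**Theorem 3.3** (Close pairs). *Let $\mathrm P$ satisfy Assumption 3.2 and use the weight $w_\gamma:=\exp(-a^2/(2\gamma^2))$. Then, as $\gamma\to0$,*

$$
\tau_2\asymp\gamma,\qquad
\tau_1\asymp\begin{cases}\gamma^2\log(1/\gamma),&K\in\{4,5\},\\ \gamma^2,&K\ge6,\end{cases}
$$

*with constants depending only on $\mathcal Y$, $\psi$ and $\mathrm P$.*

Thus the best score retains a vanishing fraction of the correlation attained by the RPL estimator. Combining the two theorems determines the worst case.

**Corollary 3.4** (Worst case). *Fix $\mathcal Y$ and $\psi$, and let $\Gamma(t)$ be the infimum of $\tau_1$ over all ranking problems with $\tau_2\ge t$. As $t\to0$, we have $\Gamma(t)\asymp t^2\log(1/t)$ if $K\in\{4,5\}$, and $\Gamma(t)\asymp t^2$ if $6\le K\le\infty$.*

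Finally we treat equal weights. Define

$$
\kappa:=\int\Bigl(\frac{\mathrm d\mathrm P}{\mathrm d(\mathrm P_X\otimes\mathrm P_Y)}\Bigr)^2\,\mathrm d(\mathrm P_X\otimes\mathrm P_Y),
$$

with $\kappa:=\infty$ if the density does not exist. Then $\kappa-1$ is Pearson's mean square contingency.

**Theorem 3.5** (Constant weight). *Let $w\equiv1$.*

*(i) If $4\le K<\infty$, then $\tau_2\le11\sqrt K\,\tau_1$ for all $\mathrm P$, and $\tau_2\ge\frac1{14}\sqrt K\,\tau_1>0$ for some $\mathrm P$.*

*(ii) If $\kappa<\infty$, then $\tau_2\le14\,\kappa^{1/4}\tau_1^{3/4}$. For $\mathcal Y=\mathbb R$, the infimum of $\tau_1$ over all $\mathcal X$ and $\mathrm P$ with $\kappa\le2$ and $\tau_2\ge t$ is of order $t^{4/3}$ as $t\to0$.*

## 4 Discussion

We showed that the second argument of the prediction function can change the order of the attainable Kendall correlation as soon as the output has four values. On close pairs this happens for every distribution satisfying Assumption 3.2. The loss in Proposition 2.3 is convex with bounded first and second derivatives, so the gain occurs within the class of losses for which Gensler and Christmann (2020) obtain a bounded influence function.

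The thresholds at four and six values come from the integer $m$ in Lemma 2.4. In the proof of Theorem 3.3, frequencies of size $2^j$ contribute an operator of norm $O(2^{j(1-m)})$. These norms decay geometrically for $m\ge2$. The case $m=1$ is critical, and Theorem 3.1 shows that the resulting logarithm is attained by a score.

Our statements concern orders of magnitude, and the leading constants remain unknown. We also leave open the worst-case exponent for $w\equiv1$ when neither $K$ nor $\kappa$ is bounded. By Lemma 2.5 and Theorem 3.5 it lies between $4/3$ and $2$.

## A Appendix

### A.1 Important definitions, theorems and lemmas

The first statement is the square of the Pfaffian identity of Schur (1911).

**Theorem A.1.1.** *Let $n$ be even and let $t_1,\dots,t_n\ge0$ be distinct. The skew-symmetric matrix with off-diagonal entries $\frac{t_i-t_j}{t_i+t_j}$ has determinant $\prod_{i<j}\bigl(\frac{t_i-t_j}{t_i+t_j}\bigr)^2$.*

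The second is Grothendieck's factorization theorem, see Pisier (2012, Thm. 2.1), with Krivine's bound on the constant.

**Theorem A.1.2.** *Let $B$ be a bilinear form on the real functions on a finite set, with $|B(f,g)|\le\|f\|_\infty\|g\|_\infty$. There are probability measures $\mu_1,\mu_2$ on this set such that $|B(f,g)|\le1.79\,\|f\|_{L_2(\mu_1)}\|g\|_{L_2(\mu_2)}$ for all $f,g$.*

We also use three standard constructions.

**Noise.** The difference of two independent standard Gumbel variables is logistic. Hence

$$
\psi(y-y')=\mathbb E\operatorname{sign}\bigl((y+N)-(y'+N')\bigr), \tag{A.1}
$$

where $N,N'$ are independent Gumbel variables with scale $\sigma/2$ in the smoothed case, and $N=N'=0$ for $\psi=\operatorname{sign}$.

**Ranks.** Let $V$ have distribution function $F$, and let $\Theta$ be uniform on $[0,1]$ and independent of everything else. The *rank* $R:=F(V-)+\Theta\,(F(V)-F(V-))$ is uniform on $[0,1]$. For an independent copy, averaging $\operatorname{sign}(R-R')$ over $\Theta,\Theta'$ gives $\operatorname{sign}(V-V')$ almost surely.

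**Discretization.** Take increasing finite partitions which generate the Borel $\sigma$-algebra of $\mathcal X$. Let $a_n$ be the conditional expectation of $a$ given the cells of $X$ and $X'$. It is the margin obtained by replacing $X$ with its cell, and $a_n\to a$ in $L_1(\mathrm P_X^2)$ by martingale convergence.

### A.2 Proofs

**Proof of Proposition 2.3.** Let $\Phi$ be the canonical feature map. The representer theorem of Gensler and Christmann (2020) gives

$$
\|f_{L,\mathrm D_n,\lambda}-f_{L,\mathrm P,\lambda}\|_{\mathcal H}\le\lambda^{-1}\|\mathbb E_{\mathrm D_n^2}[h\Phi]-\mathbb E_{\mathrm P^2}[h\Phi]\|_{\mathcal H},
$$

where $h$ does not depend on the sample and is bounded by the Lipschitz constant of $L$. The squared norm on the right is an average of $n^4$ uniformly bounded inner products. Those with four distinct indices have mean zero, and there are at most $6n^3$ others. The left side therefore has mean square $O(1/(n\lambda^2))$.

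Moreover, $\mathcal R_{L,\mathrm P}(f_{L,\mathrm P,\lambda})\to\inf_{\mathcal H}\mathcal R_{L,\mathrm P}$ as $\lambda\to0$. This infimum is the Bayes risk $\mathcal R^*$, by truncation, denseness and Lipschitz continuity. Since the risk is Lipschitz on $\mathcal H$, we obtain $\mathcal R_{L,\mathrm P}(f_{L,\mathrm D_n,\lambda_n})\to\mathcal R^*$ in probability.

For fixed $(x,x')$, let $\ell(t):=\mathbb E[\log_2(1+e^{-\psi(Y-Y')t})\mid x,x']$. Then $\ell'(0)=-a/(2\log2)$ and $0\le\ell''\le1/(4\log2)$. Thus $at\le0$ implies

$$
\ell(t)\ge\ell(0)\ge\ell(2a)+a^2/(2\log2).
$$

Replacing $f\in\mathcal H$ by $2a$ on $\{af\le0\}$ cannot reduce the risk below $\mathcal R^*$. By the Cauchy–Schwarz inequality,

$$
(\tau_2-\tau(f))^2\le4\,\mathbb E_w[a^2\mathbf 1\{af\le0\}]\le\frac{8\log2}{\bar w}\bigl(\mathcal R_{L,\mathrm P}(f)-\mathcal R^*\bigr).\qquad\square
$$

**Proof of Lemma 2.4.** Let $S:=(\psi(y_i-y_j))_{i,j}$. We first show that $S$ is invertible for even $K$. In the smoothed case this is Theorem A.1.1 with $t_i=e^{2y_i/\sigma}$. For $\psi=\operatorname{sign}$, subtracting consecutive rows of $Sq=0$ gives $q_i+q_{i+1}=0$. The first row then gives $q_2=0$, so $q=0$.

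For odd $K$, add a label $y_0=-\infty$, which borders $S$ by a column of ones and a row of minus ones. The enlarged matrix is invertible by the same arguments, with $t_0=0$. Hence no non-zero vector in $\ker S$ has coordinate sum zero. As $S$ is skew-symmetric of odd order, $\ker S$ is a line transversal to $E$. In both cases $\omega$ has rank $2m+2$.

We define $\beta(p):=\omega(e,p)$ for a suitable vector $e$. For even $K$, choose $e$ such that $\beta(p)=\sum_jp_j$. For odd $K$, take $e:=e_K-e_1$, where $e_j$ are the unit vectors, so that

$$
\beta(e_j)=\psi(y_K-y_j)+\psi(y_j-y_1)>0 .
$$

Let $e'$ be the multiple of the barycentre with $\omega(e,e')=1$, and set $\alpha(p):=\omega(p,e')$. The vector $p^\perp:=p-\alpha(p)e-\beta(p)e'$ is $\omega$-orthogonal to $e$ and $e'$. Therefore

$$
\omega(p,p')=\alpha(p)\beta(p')-\beta(p)\alpha(p')+\omega(p^\perp,p'^\perp).
$$

The last form is skew-symmetric of rank $2m$. It thus equals $[v(p),v(p')]$ with $v(p)$ linear in $p^\perp$. This proves (2.1) and (i). By comparing ranks, $(\alpha,\beta,v)$ maps $\mathbb R^K$ onto $\mathbb R^{2m+2}$ with kernel $\ker S$, which gives (ii). $\square$

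**Proof of Lemma 2.5.** To (i). For each cell of positive probability in the $n$-th partition, draw an output from the conditional distribution given that cell and add the noise from (A.1), independently for different cells. Use the result as the value of $s$ on the cell. The mean of $\operatorname{sign}f_s(x,x')$ is then $a_n(x,x')$; within one cell both vanish. Hence $\tau_1\ge\mathbb E_w[aa_n]\to\mathbb E_w[a^2]$. Jensen's inequality gives the second bound.

To (ii). Here $m=0$. By (2.1), the score $s(x)=\alpha(p(x))/\beta(p(x))$ satisfies $\operatorname{sign}f_s=\operatorname{sign}a$. $\square$

The proof of Theorem 3.1 rests on a random ordering of the unit sphere of $\mathbb C^2$. Let $\langle\zeta,\zeta'\rangle:=\zeta_1\overline{\zeta'_1}+\zeta_2\overline{\zeta'_2}$, let $U$ be a Haar distributed unitary $2\times2$ matrix, and define

$$
s_U(\zeta):=\arg\bigl((U\zeta)_1(U\zeta)_2\bigr)\in[0,2\pi),\qquad \arg0:=0 .
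$$

**Lemma A.2.1.** *Let $\zeta,\zeta'$ be unit vectors with $\langle\zeta,\zeta'\rangle=re^{it}$, where $r\ge1/\sqrt2$ and $0<t\le\pi/2$. Then*

$$
\mathbb E\operatorname{sign}\bigl(s_U(\zeta)-s_U(\zeta')\bigr)\ge\frac t{6\pi}\log\frac\pi{2t}-\frac{2t}\pi .
$$

**Proof.** Put $\zeta'':=e^{it}\zeta'$, so that $\langle\zeta,\zeta''\rangle=r$. Let $W\in(-\pi,\pi]$ equal $s_U(\zeta'')-s_U(\zeta)$ modulo $2\pi$. Almost surely,

$$
s_U(\zeta)-s_U(\zeta')\equiv2t-W\pmod{2\pi}. \tag{A.2}
$$

*Step 1: the distribution of $W$.* The vector $\eta:=U\zeta$ is uniform on the sphere. With $\vartheta:=\sqrt{1-r^2}/r\in[0,1]$, we have

$$
U\zeta''=r\bigl(\eta+\vartheta e^{i\theta}(-\bar\eta_2,\bar\eta_1)\bigr),
$$

where $\theta$ is a uniform angle independent of $\eta$. The angle $\varphi:=\theta-\arg\eta_1-\arg\eta_2$, taken in $(-\pi,\pi]$, is also uniform and independent of $\eta$. Set

$$
Q:=\frac12\Bigl(\frac{|\eta_1|}{|\eta_2|}-\frac{|\eta_2|}{|\eta_1|}\Bigr),\qquad B:=Q-\vartheta\cos\varphi .
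$$

Using $e^{2i\varphi}=2e^{i\varphi}\cos\varphi-1$ and $r^2(1+\vartheta^2)=1$, we get

$$
\frac{(U\zeta'')_1(U\zeta'')_2}{\eta_1\eta_2}
=r^2\bigl(1+2\vartheta Qe^{i\varphi}-\vartheta^2e^{2i\varphi}\bigr)
=1+\frac{2\vartheta}{1+\vartheta^2}\,Be^{i\varphi}. \tag{A.3}
$$

The variable $W$ is the argument of (A.3). Replacing $\varphi$ by $-\varphi$ shows that its distribution is symmetric modulo $2\pi$.

*Step 2: small values of $W$.* The variable $V:=|\eta_1|^2-|\eta_2|^2$ is uniform on $[-1,1]$, and $Q=V/\sqrt{1-V^2}$. Hence $Q$ has density $\frac12(1+q^2)^{-3/2}$, which exceeds $1/12$ for $|q|\le3/2$. Given $\varphi$, the density of $B$ therefore exceeds $1/12$ on $[-1/2,1/2]$.

If $|B|\le1/2$, the real part of (A.3) is at least $1/2$, so $|W|\le|\tan W|\le2|B||\varphi|$. Consequently,

$$
\mathbb P(|W|<2t)\ge\mathbb P\bigl(|\varphi|\ge2t,\ |B|<t/|\varphi|\bigr)
\ge\frac1\pi\int_{2t}^\pi\frac{2t}{12\varphi}\,\mathrm d\varphi=\frac t{6\pi}\log\frac\pi{2t}.
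$$

*Step 3: the mean sign.* Let $\chi$ be the odd $2\pi$-periodic function with $\chi(y)=1-y/\pi$ on $(0,2\pi)$. Multiplying $U$ by an independent uniform phase preserves its distribution and adds a common uniform angle to both scores. Averaging over this angle turns $\operatorname{sign}$ into $\chi$. By (A.2) and the symmetry of $W$,

$$
\mathbb E\operatorname{sign}\bigl(s_U(\zeta)-s_U(\zeta')\bigr)=\mathbb E\chi(2t-W)=\tfrac12\mathbb E[\chi(W+2t)-\chi(W-2t)].
$$

The function $\chi(y)+y/\pi$ is non-decreasing and jumps by $2$ at zero. The right side is thus at least $\mathbb P(|W|<2t)-2t/\pi$, and Step 2 completes the proof. $\square$

**Proof of Theorem 3.1.** Apply Lemma 2.4 with $m=1$. For $\varepsilon>0$ define

$$
Z(x):=\bigl(\beta+i\varepsilon^2\alpha,\ \varepsilon(v_2+iv_1)\bigr)\in\mathbb C^2,\qquad \zeta(x):=Z(x)/|Z(x)|,
$$

where $\alpha,\beta,v$ are evaluated at $p(x)$. By (2.1), $\operatorname{Im}\langle Z(x),Z(x')\rangle=\varepsilon^2a(x,x')$.

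Since $\Delta$ is compact and $\beta>0$ on it, we can fix $\varepsilon$, depending only on $\mathcal Y$ and $\psi$, such that $|\zeta(x)-(1,0)|\le1/8$ for all $x$. Then $\langle\zeta(x),\zeta(x')\rangle=re^{it}$ lies within $1/4$ of $1$, so that $r\ge3/4$ and $|t|<\pi/2$. Moreover,

$$
r\sin t=\frac{\varepsilon^2a(x,x')}{|Z(x)||Z(x')|}.
$$

Hence $t$ has the sign of $a$, and $|t|\asymp|a|$ with constants depending only on $\mathcal Y$ and $\psi$.

Let $b(x,x')$ be the mean over $U$ of $\operatorname{sign}(s_U(\zeta(x))-s_U(\zeta(x')))$. Put $g(y):=y^2\log(e^2/y)$ and $g(0):=0$. Lemma A.2.1 and the antisymmetry of $b$ give the pointwise bound

$$
ab\ge c\,g(|a|)-Ca^2 .
$$

Each $s_U\circ\zeta$ is a score, so $\tau_1\ge\mathbb E_w[ab]$ by Fubini's theorem. Together with Lemma 2.5(i), this yields

$$
(1+C)\tau_1\ge c\,\mathbb E_w\,g(|a|).
$$

Finally, $g''(y)=2\log(e^2/y)-3>0$ on $(0,1]$. Jensen's inequality gives $\mathbb E_w\,g(|a|)\ge g(\tau_2)$. $\square$

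For the upper bounds we need two lemmas. If $G$ is a bounded measurable function on $\mathcal X^2$, let $\|G\|_{\rm op}$ be the norm of its integral operator on $L_2(\mathrm P_X)$, and set

$$
M_G(q):=\sup\bigl\{|\mathbb E[G(X,X')f(X)g(X')]|:\ 0\le f,g\le1,\ \mathbb Ef(X)=\mathbb Eg(X)=q\bigr\}.
$$

**Lemma A.2.2.** *For every score $s$ and every integer $J\ge1$,*

$$
|\mathbb E[G\operatorname{sign}f_s]|\le\sum_{j=1}^J2^jM_G(2^{-j})+2^{-J}\|G\|_\infty\le J\|G\|_{\rm op}+2^{-J}\|G\|_\infty .
$$

**Proof.** We may replace $\operatorname{sign}f_s$ by $\operatorname{sign}(R-R')$, where $R,R'$ are the ranks of $s(X),s(X')$. With probability $2^{-J}$ they lie in the same dyadic interval of length $2^{-J}$. Otherwise there is a unique $j\le J$ for which they lie in different halves of one dyadic interval of length $2^{1-j}$.

For each $j$ there are $2^j$ such ordered pairs of halves $(I,I')$, and the sign is constant on $I\times I'$. Each pair contributes at most $M_G(2^{-j})$, as is seen by taking $f=\mathbb P(R\in I\mid X)$ and $g=\mathbb P(R\in I'\mid X)$. The second inequality follows from $M_G(q)\le q\|G\|_{\rm op}$. $\square$

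Under Assumption 3.2 we use the coordinates $\beta$, $z:=\alpha/\beta$ and $u:=v/\beta$, evaluated at $p(X)$. Primes refer to $X'$. By (2.1),

$$
a=\beta\beta'\,(z-z'+[u,u']),\qquad 0<\beta_0\le\beta,\beta'\le\beta_1<\infty . \tag{A.4}
$$

Let $\nu$ be the Dirac measure at $1$ for even $K$, and Lebesgue measure on $[\beta_0,\beta_1]$ for odd $K$. By Lemma 2.4(ii), $(\beta,z,u)$ has a bounded, compactly supported density $\rho$ with respect to $\nu(\mathrm d\beta)\,\mathrm dz\,\mathrm du$. This density is bounded away from zero on a box of positive measure.

**Lemma A.2.3.** *Under Assumption 3.2 there is a constant $C$ such that, for every integrable $\mu:\mathbb R\to\mathbb C$, the function $G_\mu:=\int\mu(\xi)e^{i\xi a}\,\mathrm d\xi$ satisfies*

$$
\|G_\mu\|_\infty\le\|\mu\|_{L_1},\qquad \|G_\mu\|_{\rm op}\le C\sup_{\xi\ne0}|\xi|^{-m}|\mu(\xi)| .
$$

**Proof.** The first bound is immediate. For the second, denote the supremum by $A$. After taking conditional expectations, it suffices to test $G_\mu$ against square integrable functions $f,g$ of $(\beta,z,u)$. Put

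$$
F_\beta(\xi,u):=\int e^{i\xi z}(f\rho)(\beta,z,u)\,\mathrm dz,
$$

and define $H_\beta$ in the same way from $g$. By (A.4) and Fubini's theorem, $\mathbb E[G_\mu f(X)g(X')]$ is the $\nu\otimes\nu$-integral of

$$
\int\mu(\xi)\iint e^{ib\xi[u,u']}F_\beta(b\xi,u)H_{\beta'}(-b\xi,u')\,\mathrm du\,\mathrm du'\,\mathrm d\xi,\qquad b:=\beta\beta'. \tag{A.5}
$$

The matrix of $[\cdot,\cdot]$ is orthogonal. By Plancherel's theorem on $\mathbb R^{2m}$, the inner double integral has modulus at most

$$
\Bigl(\frac{2\pi}{b|\xi|}\Bigr)^m\|F_\beta(b\xi,\cdot)\|_2\,\|H_{\beta'}(-b\xi,\cdot)\|_2 .
$$

The Cauchy–Schwarz inequality in $\xi$ and Plancherel's theorem in $z$ then bound the modulus of (A.5) by

$$
A\,(2\pi/b)^{m+1}\,\|(f\rho)(\beta,\cdot,\cdot)\|_2\,\|(g\rho)(\beta',\cdot,\cdot)\|_2 .
$$

The assertion follows from $b\ge\beta_0^2$ and

$$
\int\|(f\rho)(\beta,\cdot,\cdot)\|_2\,\nu(\mathrm d\beta)\le\bigl(\nu(\mathbb R)\|\rho\|_\infty\bigr)^{1/2}\|f\|_{L_2(\mathrm P_X)}.\qquad\square
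$$

**Proof of Theorem 3.3.** *Step 1: the order of $\tau_2$.* Integrating first over $z$ in (A.4) shows that $a(X,X')$ has a bounded density. Hence $\bar w_\gamma\le C\gamma$ and $\mathbb E[w_\gamma|a|]\le C\gamma^2$.

For the converse, choose a box $B_1\times(z_0-3\ell,z_0+3\ell)\times B_2$ of positive measure on which $\rho$ is bounded away from zero. Since $[u,u]=0$, we can shrink $B_2$ so that $|[u,u']|\le\ell$ on $B_2^2$. Let $\beta,\beta'\in B_1$, $u,u'\in B_2$, $|z'-z_0|<\ell$ and $\gamma\le\beta_1^2\ell$. Every $z$ with $|z-z'+[u,u']|<\gamma/\beta_1^2$ then satisfies $|z-z_0|<3\ell$ and gives $|a|\le\gamma$. Thus $\mathbb P(|a|\le\gamma)\ge c\gamma$.

As the density of $a$ is bounded, there is a fixed $\theta>0$ with $\mathbb P(\theta\gamma\le|a|\le\gamma)\ge c\gamma/2$. On this event $w_\gamma\ge e^{-1/2}$. We conclude that

$$
\bar w_\gamma\asymp\gamma,\qquad \mathbb E[w_\gamma|a|]\asymp\gamma^2,\qquad \tau_2\asymp\gamma .
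$$

The lower bounds for $\tau_1$ now follow from Theorem 3.1 and Lemma 2.5(i).

*Step 2: the upper bounds for $\tau_1$.* Differentiating the Fourier representation of the Gaussian function gives

$$
a\,w_\gamma=\frac{\gamma^3}{\sqrt{2\pi}}\,G_\mu,\qquad \mu(\xi):=-i\xi e^{-\gamma^2\xi^2/2}.
$$

By Step 1, every score satisfies

$$
\tau(f_s)\le C\gamma^2\,|\mathbb E[G_\mu\operatorname{sign}f_s]|. \tag{A.6}
$$

If $K\in\{4,5\}$, then $m=1$. Lemma A.2.3 gives $\|G_\mu\|_{\rm op}\le C$ and $\|G_\mu\|_\infty\le2/\gamma^2$. Lemma A.2.2 with $J=\lceil2\log_2(1/\gamma)\rceil$ bounds the expectation in (A.6) by $C\log(1/\gamma)$.

If $K\ge6$, then $m\ge2$. The restriction of $\mu$ to $[-1,1]$ contributes at most $1$ to this expectation. For $j\ge0$, let $\mu_j$ be the restriction to $2^j<|\xi|\le2^{j+1}$. Lemma A.2.3 gives, uniformly in $\gamma$,

$$
\|G_{\mu_j}\|_{\rm op}\le C2^{-j},\qquad\|G_{\mu_j}\|_\infty\le4^{j+1}.
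$$

The series $\sum_jG_{\mu_j}$ converges uniformly because $\mu$ is integrable. Applying Lemma A.2.2 to its $j$-th term with $J=3j+2$ yields

$$
|\mathbb E[G_\mu\operatorname{sign}f_s]|\le1+\sum_{j\ge0}\bigl(C(3j+2)+1\bigr)2^{-j}.
$$

This bound is finite and independent of $s$ and $\gamma$, so (A.6) gives $\tau_1\le C\gamma^2$. $\square$

**Proof of Corollary 3.4.** The lower bounds follow from Lemma 2.5(i) and Theorem 3.1, since $y^2\log(e^2/y)$ increases on $(0,1]$. For the upper bounds, restrict the output to four, respectively six, elements of $\mathcal Y$. Let $X$ be uniform on the corresponding simplex with $p(x)=x$. Apply Theorem 3.3 with $\gamma=Ct$, where $C$ is large enough to ensure $\tau_2\ge t$. $\square$

**Proof of Theorem 3.5.** *Step 1: a factorization.* Under discretization, $\tau_1$ and $\kappa$ do not increase and $\tau_2$ converges. For the two upper bounds on $\tau_2$ we may therefore assume that $\mathcal X$ is finite and that all its points have positive probability.

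Let $f,g:\mathcal X\to\{-1,1\}$. Define $j(x)=0,1,2,3$ according as $(f(x),g(x))$ equals $(1,1)$, $(1,-1)$, $(-1,-1)$ or $(-1,1)$. Let $s(x):=(j(x)+J)\bmod4$, with $J$ uniform on $\{0,1,2,3\}$. Checking the four values of $j(x)-j(x')$ modulo $4$ gives

$$
f(x)g(x')-g(x)f(x')=4\,\mathbb E_J\operatorname{sign}f_s(x,x').
$$

Since $a$ is antisymmetric, $|\mathbb E[af(X)g(X')]|\le2\tau_1$. By convexity this extends to all $f,g$ bounded by $1$.

Take $\mu_1,\mu_2$ from Theorem A.1.2, and let $d\ge1/3$ be the density of $(\mu_1+\mu_2+\mathrm P_X)/3$ with respect to $\mathrm P_X$. Put $\tilde a(x,x'):=a(x,x')/\sqrt{d(x)d(x')}$, and let $\sigma_1\ge\sigma_2\ge\dots$ be its singular values on $L_2(\mathrm P_X)$. Then

$$
\sigma_1\le3\cdot1.79\cdot2\tau_1\le11\tau_1=:\theta,\qquad \tau_2^2\le\mathbb E[\tilde a^2]=\sum_j\sigma_j^2, \tag{A.7}
$$

where the second bound uses the Cauchy–Schwarz inequality and $\mathbb Ed(X)=1$. For finite $K$ the rank of $\tilde a$ is at most $K$, so $\tau_2\le11\sqrt K\,\tau_1$.

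*Step 2: bounded contingency.* Let $R$ be the rank of $Y+N$, with $N$ from (A.1), and let $\varrho(x,\cdot)$ be its conditional density given $X=x$. The variable $R$ is generated from $Y$ and independent noise, so Jensen's inequality gives $\mathbb E\int_0^1\varrho(X,r)^2\,\mathrm dr\le\kappa$.

As an operator, $\tilde a=AVA^*$. Here $A$ has kernel $\varrho(x,r)/\sqrt{d(x)}$ and squared Hilbert–Schmidt norm at most $3\kappa$, while $V$ has kernel $\operatorname{sign}(r-r')$ on $L_2[0,1]$. The functions $e^{i\pi lr}$ with $l$ odd form an orthonormal eigenbasis of $V$, with eigenvalues $2/(i\pi l)$. For each $n\ge1$, $V$ is therefore the sum of an operator of rank $2n$ and one of norm at most $1/(3n)$.

It follows that $\tilde a$ is within $\kappa/n$ in trace norm of an operator of rank at most $2n$. Hence $\sum_{j>2n}\sigma_j\le\kappa/n$, and (A.7) gives

$$
\tau_2^2\le2n\theta^2+\theta\kappa/n .
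$$

For $0<\theta\le\kappa$, the choice $n=\lceil\sqrt{\kappa/\theta}\rceil$ yields $\tau_2^2\le5\sqrt\kappa\,\theta^{3/2}$. This also holds for $\theta=0$ by (A.7), and for $\theta>\kappa\ge1$ because $\tau_2\le1$. As $\sqrt5\cdot11^{3/4}<14$, the inequality in (ii) follows.

*Step 3: sharpness.* Let $X$ be uniform on $\{-1,1\}^{2m}$ and suppose that $a(x,x')=\delta[x,x']$ with $\delta>0$. We use that the fourth moment of a linear combination of independent signs is at most three times its squared variance.

As $[X,X']$ is a sum of $2m$ independent signs, Hölder's inequality gives $\mathbb E|[X,X']|\ge\sqrt{2m/3}$. If $0\le f\le1$ has mean $q$, Hölder's inequality also gives $|\mathbb E[f(X)X]|\le3^{1/4}q^{3/4}$ in the Euclidean norm. Thus $M_a(q)\le\sqrt3\,\delta q^{3/2}$. Letting $J\to\infty$ in Lemma A.2.2, we obtain

$$
\tau_2\ge\delta\sqrt{2m/3},\qquad\tau_1\le\sqrt3\,\delta\sum_{j\ge1}2^{-j/2}\le5\delta . \tag{A.8}
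$$

To (i). Restrict the output to $2\lfloor K/2\rfloor=2m+2$ values. Let $p(x)\in E$ have coordinates $(\alpha,\beta,v)=(0,1,\varepsilon x)$ in Lemma 2.4. For small $\varepsilon$ it is close to the barycentre and so lies in $\Delta$. Then $a=\varepsilon^2[x,x']$, and $\tau_1>0$ by Lemma 2.5. Since $m\ge K/5$, (A.8) gives $\tau_2/\tau_1\ge\sqrt K/14$.

To (ii). First let $\psi=\operatorname{sign}$ and use the outputs $1,\dots,4m$, divided into $m$ consecutive blocks of four. Let $b_i$ and $b_{m+i}$ be supported on the $i$-th block, with entries $(0,1,-2,1)$ and $(1,-2,1,0)$. Then $\omega(b_i,b_{m+i})=2$. Vectors from different blocks are $\omega$-orthogonal because their entries sum to zero. Each $b_i$ is also $\omega$-orthogonal to $\mathbf 1=(1,\dots,1)$, because $\omega(e_j,\mathbf 1)=2j-4m-1$ is affine in $j$. Define

$$
p(x):=\frac1{4m}\Bigl(\mathbf 1+\frac14\sum_{i=1}^{2m}x_ib_i\Bigr).
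$$

The entries of $4m\,p(x)$ lie in $[1/4,7/4]$ and $\mathrm P_Y$ is uniform, so $\kappa\le2$. The margin is $[x,x']/(128m^2)$. By (A.8),

$$
\tau_2\ge cm^{-3/2},\qquad\tau_1\le Cm^{-2}.
$$

In the smoothed case, multiply the outputs by $T>0$. The value of $\kappa$ is unchanged, and $\tau_1,\tau_2$ differ from their values for the sign by at most $1-\tanh(T/\sigma)$. For large $T$ the same two bounds therefore hold with adjusted constants. Taking $m=\lfloor(c/t)^{2/3}\rfloor$ gives $\tau_2\ge t$ and $\tau_1\le Ct^{4/3}$ for small $t$. The matching lower bound is the inequality from Step 2. $\square$
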